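# Reaching without Traps: Almost Global Convergence of RMPflow for Freely Jointed, Short-Link Arms in Clutter

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stability theorem of RMPflow brings a robot to rest, but not necessarily at its goal. We prove convergence to the goal for a class of articulated robots with arbitrarily many degrees of freedom. The robot is a fixed-base chain or tree of rigid links, without joint limits or self-collision constraints. The static obstacles may be arbitrarily numerous and may overlap, provided that the free workspace has no pinch points and the links are short relative to its local geometry. We show that quadratic posture attractors with weights decaying geometrically from base to tip, together with short-range collision barriers, give a potential with no spurious local minimum. RMPflow therefore moves the control points of the robot to any feasible shape outside the barrier range, from almost every initial state and without collision. For a serial arm in a bounded connected workspace, even the target shape can be dispensed with. Given a random posture, a local goal attractor and fast enough weight decay, the tip ends near a goal with sufficient clearance, with probability tending to one as the arm grows. Finally, we show that nonincreasing weights must span an exponential range if all traps are to be avoided.

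## 1 Introduction

In this work, we ask when a reactive whole-body controller is guaranteed to finish its task. RMPflow, introduced by Cheng et al. [1], builds such controllers from small policies: attractors, dampers, and one collision policy for each pair of a control point and an obstacle. Its experiments suggest that this local construction can guide a high-DOF arm through clutter. Its theory guarantees only that the robot approaches the critical set of the summed potential.

The gap is the local minimum problem of potential fields [2]. For point robots, navigation functions close it under assumptions on the shapes of the obstacles [3–7]. These assumptions concern configuration space, and an arm does not satisfy them. A few points in the workspace already induce many curved, intersecting configuration-space obstacles, and an arm can hook or wind around them.

We show that the kinematic tree supplies a different remedy. If each part of the arm has more weight than the parts it carries, then a snagged distal part cannot hold the proximal parts away from their targets. For arms with short links, this removes every spurious local minimum. We obtain three results.

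- **Target shapes.** RMPflow reaches any feasible target shape outside the barrier range from almost every state, however the arm is initially threaded through the scene (Theorems 1 and 2). The conditions involve two local constants of the workspace. They do not involve the number of links or the number of obstacles.
- **End-effector goals.** Under the additional conditions of Theorem 3, a long serial arm with a random posture reaches a neighborhood of the goal with high probability, without being given a path. The corresponding statement for a point robot is false.
- **Weights.** With equal weights, two point obstacles can trap any sufficiently long planar arm. Avoiding this with nonincreasing weights requires a range exponential in the length of the arm (Theorem 4).

To our knowledge, these are the first almost global guarantees for a sum of local potentials on articulated robots of unbounded dimension among overlapping obstacles.

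The model is that of an idealized hyper-redundant arm. Joints rotate freely, self-collisions are ignored, and only the control points have prescribed targets. The short-link condition excludes conventional 7-DOF arms in ordinary scenes. It is not surprising that a suitable motion *exists* for such a robot, since it can fold and unfold. The point is that a fixed, closed-form potential finds one.

## 2 Motion Generation for Arms in Clutter

The robot lives in $\mathbb R^m$, $m\ge2$, and is a tree of $n$ *modules*. Module $j$ joins the control point $p_{j^-}$ to the control point $p_j$, where $j^-<j$ is its parent and $p_0$ is the fixed base. The arm is *serial* if $j^-=j-1$.

Each module is a chain of rigid links of total length $\ell_j\in[\ell/2,\ell]$, in which no link is longer than the others combined. The simplest module is an elbow with two equal links. Every link may point in any direction, so the configuration space $\mathcal C$ is a product of spheres $S^{m-1}$. This describes revolute joints for $m=2$ and ball joints, modulo twist, for $m=3$.

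The vector $y_j=p_j-p_{j^-}$ ranges over the ball $|y_j|\le\ell_j$. We call $y=(y_1,\dots,y_n)$ the *shape*.

**Notation.** We write $|\cdot|$ for the Euclidean norm. Given weights $w_j>0$ and a sequence $a=(a_j)_{j=1}^n$ of scalars or vectors, we set
$$\|a\|^2=\sum_j w_j|a_j|^2,\qquad \|a\|_*^2=\sum_j |a_j|^2/w_j .$$

### 2.1 Obstacles

The free workspace is $\mathcal W=\{x: h_k(x)>0,\ k=1,\dots,K\}$, and it contains $p_0$. Each $h_k$ is 1-Lipschitz on $\mathbb R^m$ and real-analytic on $\mathcal W$. We assume the following for some $\kappa\ge0$, $\mu\in(0,1]$ and $\varepsilon>0$.

**(O1) Curvature.** For all $x,x'\in\mathcal W$ and all $k$,
$$h_k(x')\le h_k(x)+\nabla h_k(x)\cdot(x'-x)+\tfrac\kappa2|x'-x|^2 .$$

**(O2) No pinching.** At each $x\in\mathcal W$, every convex combination of the gradients $\{\nabla h_k(x): h_k(x)<\varepsilon\}$ has norm at least $\mu$.

The main example is $h_k=\operatorname{dist}(\cdot,O_k)-r$, where $r>0$ is a safety margin and the $O_k$ are points, balls, infinite cylinders or half-spaces. Then (O1) holds with $\kappa=1/r$. If the control points lie in $\mathcal W$, every link stays farther than $r-\ell/2$ from every obstacle.

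Condition (O2) is a quantitative transversality condition, related to the $\mu$-reach of [18]. Any finite point cloud, possibly enclosed in a box, satisfies it for some $\mu$ and $\varepsilon$, for all but finitely many margins $r$. Indeed, the semialgebraic function $\min_k\operatorname{dist}(\cdot,O_k)$ has finitely many Clarke critical values [19], and at any other level compactness gives (O2).

The free shapes and free configurations are
$$\mathcal Y=\{y:\ |y_j|\le\ell_j,\ p_j\in\mathcal W\ \text{ for all } j\},\qquad \mathcal C_{\rm free}=\{q\in\mathcal C: y(q)\in\mathcal Y\}.$$

### 2.2 Motion Policies and Their Equilibria

Suppose that every leaf of an RMP-tree is a geometric dynamical system (GDS), specified by a metric, a damping matrix and a potential. By [1, Theorem 1 and Proposition 1], when the root inertia $M$ is nonsingular the root follows
$$M(q,\dot q)\,\ddot q+\eta(q,\dot q)=-\nabla\Phi(q)-B(q,\dot q)\,\dot q, \tag{1}$$
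and
$$V=\tfrac12\dot q^\top G(q,\dot q)\dot q+\Phi(q)\qquad\text{satisfies}\qquad \dot V=-\dot q^\top B\dot q. \tag{2}$$
Here $\Phi$ is the sum of the leaf potentials, and $G$ and $B$ are the pulled-back metric and damping. The definitions also give $M(q,0)=G(q,0)$ and $\eta=O(|\dot q|^2)$ locally. We keep fixed Euclidean coordinates on all leaves, so the question of changing leaf coordinates raised in [9] does not arise.

The equilibria of (1) are the rest states with $\nabla\Phi=0$. Our task is thus to understand the landscape of $\Phi$.

## 3 An RMP-tree with Proximal Priority

Fix any $\gamma\in(0,1)$ and put $s=1-\sqrt\gamma$. Choose positive weights with
$$\sum_{c:\,c^-=j}w_c\le\gamma\,w_j\qquad(j=1,\dots,n). \tag{3}$$
For a serial arm one may take $w_j=\gamma^j$. The tree has four kinds of leaves.

**Posture attractors.** The leaf on $y_j$ has potential $\frac12w_j|y_j-u_j|^2$, where $u=(u_j)$ is the desired posture. With metric and damping $w_jI$, it is a unit-gain PD policy of priority $w_j$.

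**Goal attractors.** The leaf on $p_j$ has potential $w_jg(p_j)$, where $g$ is $C^2$, semialgebraic and bounded below. We require
$$|u_j|+\sup|\nabla g|\le\ell,\qquad \nabla^2g\succeq-\tfrac{s^2}{4}I. \tag{4}$$
To reach a target shape we simply take $g=0$.

**Collision avoidance.** The leaf on $x=h_k(p_j)$ has a barrier potential $\beta(x)\ge0$. The function $\beta$ is convex, $C^2$ and semialgebraic. It vanishes on $[\varepsilon,\infty)$ and tends to infinity at $0$. An example is $c(\varepsilon-x)_+^3/x$ with any gain $c>0$. These leaves need no weighting. They may carry any nonnegative $C^1$ damping and any velocity-dependent metric $\omega(x)\chi(\dot x)$, where $\omega,\chi\ge0$ are $C^2$ and $\dot x\chi'(\dot x)\ge0$.

**Link dampers.** Each link direction, viewed in $\mathbb R^m$, has a constant positive-definite metric and damping.

The root potential is $\Phi(q)=\Psi(y(q))$, where
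$$\Psi(y)=\sum_{j=1}^n\Big[\tfrac12w_j|y_j-u_j|^2+w_jg(p_j)+b(p_j)\Big],\qquad b=\sum_k\beta\circ h_k. \tag{5}$$
Its sublevel sets in $\mathcal Y$ are compact.

The metrics and dampers enter the analysis only through the following property, which the leaves above have by [1, Theorem 2].

**(D)** The coefficients $G,M,\eta,B$ are $C^1$, the matrix $M$ is nonsingular, $B\succ0$, and $G$ is bounded below by a fixed Riemannian metric on $\mathcal C$.

Any other GDS metrics and dampers satisfying (D), including learned ones, may be used instead.

## 4 Theoretical Analysis

We establish three properties of this tree.

1. **Landscape.** Every local minimum of $\Phi$ is global, and every other critical point has a direction of negative curvature.
2. **Convergence.** RMPflow is collision-free and reaches the minimizing shape from almost every state.
3. **Reaching without a plan.** For a random posture on a long serial arm, the minimizing shape is likely to end near the goal.

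**Setup.** Throughout this section we assume (O1), (O2), (3), (4), (D), and the short-link condition
$$\kappa\ell\le\frac{\mu s^3}{40},\qquad \varepsilon\le\frac{\mu s\ell}{4}. \tag{6}$$
The constants are not optimized. Proofs are given in the appendices.

### 4.1 Landscape

A *residual* at $y\in\mathcal Y$ is a sequence
$$R_j=\nabla_{y_j}\Psi(y)+\tau_jy_j,$$
where $\tau_j\ge0$, and $\tau_j=0$ unless $|y_j|=\ell_j$. The multiplier $\tau_j$ represents tension in a fully extended module. A shape is *stationary* if $R=0$ is a residual there.

**Theorem 1.** *Under the setup, let $C=21/(\mu s^2)$. For all $y,y'\in\mathcal Y$ and every residual $R$ at $y$,*
$$\Psi(y')-\Psi(y)\ \ge\ \tfrac14\|y'-y\|^2-C\,\|R\|_*\,\|y'-y\|. \tag{7}$$
*Moreover:*

1. *There is exactly one stationary shape $y^\star$, and it is the global minimizer of $\Psi$.*
2. *$\Psi(y)-\Psi(y^\star)\le C^2\|R\|_*^2$.*
3. *For two postures satisfying (4), $\|y^\star(u)-y^\star(u')\|\le2\|u-u'\|$.*
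4. *At each critical point $q$ of $\Phi$ with $y(q)\ne y^\star$, the Hessian of $\Phi$ has a negative eigenvalue.*

Inequality (7) has the form that strong convexity would give. Yet $\mathcal Y$ is generally far from convex, and $y$ and $y'$ may pass on different sides of every obstacle.

The proof rests on a bound for contact forces. An extended module can pull with arbitrarily large tension. But its parent control point lies in free space, so it cannot pull steeply into an obstacle, and a contact can amplify tension only slightly. The weights grow toward the base faster than this amplification accumulates. At a stationary shape the contact force on $p_j$ is therefore $O(w_j\ell/s)$, however stiff the barrier. Forces of this size, acting on obstacles of curvature $\kappa$, cannot overcome the convexity of the attractors.

### 4.2 Convergence

**Theorem 2.** *Under the setup, every trajectory of (1) starting in $T\mathcal C_{\rm free}$ exists for all $t\ge0$, keeps its control points in a compact subset of $\mathcal W$, and converges to a rest state. Outside a set of initial states of measure zero, the limiting shape is $y^\star$.*

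**Corollary 1.** *Under the setup, let $g=0$, and let $u\in\mathcal Y$ be a shape whose control points satisfy $h_k\ge\varepsilon$ for all $k$. Then RMPflow converges to the shape $u$ from almost every initial state.*

Indeed, $\Psi\ge0=\Psi(u)$.

For a serial arm, take any workspace curve in $\{\min_k h_k\ge\varepsilon\}$ that starts at the base and is no longer than the arm. Placing the target control points along it brings the tip to its endpoint. Thus one path in $\mathbb R^m$ gives an almost global feedback law for the entire arm.

Theorem 1 also gives a rate for the first-order projected flow $w_j\dot y_j=-R_j$ in $\mathcal Y$. Along an absolutely continuous solution, $\tau_jy_j\cdot\dot y_j=0$ almost everywhere. Hence $\dot\Psi=-\|R\|_*^2$, and $\Psi-\Psi(y^\star)$ decays at least as fast as $e^{-t/C^2}$. This exponent is independent of $n$ and $K$. We do not claim such a rate for (1), whose trajectories can linger near joint-space saddles.

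### 4.3 Reaching without a Plan

Now suppose that only a goal point for the tip is given, and take it as the origin. Choose a radial attractor $g(x)=\phi(|x|)$, where $\phi$ is $C^2$, piecewise polynomial, constant near $0$, and satisfies
$$0\le\phi'\le\tfrac\ell2,\qquad \phi'=\tfrac\ell2\ \text{ on }[10\ell,11\ell],\qquad \phi'=0\ \text{ on }[20\ell,\infty),\qquad \phi''\ge-\tfrac1{16}.$$
Draw $u_1,\dots,u_n$ independently and uniformly from the ball of radius $\ell/4$ about $0$. They are drawn once, and the resulting policy is deterministic.

**Theorem 3.** *There is an absolute constant $\delta>0$ with the following property. Consider a serial arm with $\ell_j=\ell$ and $w_j=\gamma^j$. Assume (O1), (O2), (D), and*
$$\gamma\le\delta^2,\qquad \kappa\ell\le\delta\mu,\qquad \varepsilon\le\delta^2\mu\ell .$$
*Suppose that $\mathcal W$ is bounded and connected, and that $h_k\ge\varepsilon$ on $\{|x|\le25\ell\}$ for all $k$. Then there is an integer $\bar N\ge1$, depending only on $\mathcal W$, the goal and $\ell$, such that with probability at least*
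$$1-\big(1-(4\delta)^{m\bar N}\big)^{\lfloor n/\bar N\rfloor},$$
*RMPflow converges from almost every initial state to a rest state with $|p_n|\le10\ell$.*

This is a form of probabilistic completeness in which modules play the role of samples. The minimizing shape resembles a random walk laid out along the arm, which slides along obstacles and is captured near the goal. The failure probability decays exponentially in $n$. However, the bound is useful only when $n$ is exponential in $\bar N$, which measures the intrinsic diameter of $\mathcal W$ in units of $\ell$.

### 4.4 Related Approaches

Navigation functions exist on every smooth compact connected manifold with boundary [3]. The explicit constructions and related flows in [4–7] use disjoint convex or star-shaped obstacles, or a transformation to such a model. Geometric fabrics [8,10] and pullback bundle systems [9] enlarge the class of stable policies, but their theorems give convergence to equilibria or constrained stationary points.

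Planning for arms is PSPACE-hard in general [11]. Complete methods search or decompose the free space, as in the recent planar method of [14]. The idea that fine articulation reduces arm planning to workspace planning appears in Hayashi and Kuipers [12] and in follow-the-leader planning [13]. Those methods construct a motion explicitly, whereas Corollary 1 concerns a static feedback law and arbitrarily tangled initial states. Barraquand and Latombe [15] escape local minima by random walks in time. In Theorem 3 there is no spurious minimum to escape.

Several ingredients of our proofs have precedents. Exponential weights restore convexity in the weighted energy-dissipation functionals of Mielke and Stefanelli [16]. That argument needs a uniform lower bound on the Hessian of the potential, which barriers around curved obstacles do not have. Our contact-force bound, Lemma 3, replaces it. The passage from shapes to joint angles is an instance of the "$2\Rightarrow1$" property of Levin, Kileel and Boumal [17]. The dynamical argument follows [21,23].

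## 5 Controlled Examples

We now show that both the weights and the articulation are needed.

### 5.1 Slowly Decaying Weights

**Theorem 4.** *Consider a planar serial arm with $\ell_j=\ell$, $g=0$ and positive weights $w_1\ge\dots\ge w_n$. Let $r\ge\ell$, $\varepsilon\le r/20$ and $\Lambda=32r/\ell$. Suppose that either*
$$w_1/w_n\le e^{(n-1)/\Lambda}/\Lambda,$$
*or all weights are equal and $n\ge\Lambda$. Then there are two point obstacles with margin $r$, satisfying (O1) and (O2) with $\kappa=1/r$ and $\mu=\sqrt3/2$, and a target $u\in\mathcal Y$ with $\Psi(u)=0$, with the following property. For any metrics and dampers satisfying (D), a nonempty open set of initial states fails to converge to the shape $u$.*

For an arm of length $L=n\ell$, the exponent is about $L/(32r)$. Shortening the links therefore cannot replace the priority ordering.

### 5.2 A Point Robot

The following standard argument shows that Theorem 3 has no analogue for a point robot. Take the square $(-3,3)^2$, remove the central disc of radius $2$, and place the goal at $(0,-2.5)$. Form a left scene and a right scene by plugging this ring with a unit disc centered at $(-2.5,0)$ or $(2.5,0)$. Both free spaces are connected.

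Let $\Phi=\Phi_0+b$, where $\varepsilon\le1/2$ and $\Phi_0$ is any continuous function on the plane that is the same in both scenes. Let $\Sigma_L$ and $\Sigma_R$ be the cross-sections of the ring along the two upper diagonals. They are out of range of both plugs, so the values of $\Phi$ on them do not depend on the scene.

Suppose that $\min_{\Sigma_L}\Phi\le\min_{\Sigma_R}\Phi$. In the left scene, the dead end between the plug and $\Sigma_R$ contains $\Sigma_L$. The minimum of $\Phi$ over this dead end is therefore attained off $\Sigma_R$, and it is a local minimum far from the goal. The opposite case is symmetric. Even for a random $\Phi_0$, one of the two scenes has such a minimum with probability at least $1/2$.

## 6 Conclusion

For freely jointed arms with short links, geometrically decaying priorities turn the stability guarantee of RMPflow into almost global convergence in clutter. With enough articulation, local leaves can also solve reaching problems that they cannot solve for a point robot. Joint limits and self-collision remain open: both transmit forces that our contact-force bound does not cover. A polynomial bound on the number of modules in Theorem 3 is also open.

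# Appendices

## A Proof of Theorem 1

### A.1 Estimates for the Tree and the Obstacles

For a scalar sequence $a$, define $(Aa)_j=\sum_{c^-=j}a_c$. The matrix $A$ is nonnegative and nilpotent, and (3) says that $Aw\le\gamma w$ entrywise.

**Lemma 1.** *We have $\|Aa\|_*\le\sqrt\gamma\,\|a\|_*$. If $z_0=0$ and $z_j=z_{j^-}+\Delta_j$, then $\|z\|\le\|\Delta\|/s$.*

*Proof.* By Cauchy–Schwarz, $(Aa)_j^2\le\gamma w_j\sum_{c^-=j}a_c^2/w_c$. Dividing by $w_j$ and summing gives the first claim. Next, (3) gives $\sum_jw_j|z_{j^-}|^2\le\gamma\|z\|^2$. Hence $\|z\|\le\sqrt\gamma\|z\|+\|\Delta\|$. ∎

**Lemma 2.** *Let $x,x'\in\mathcal W$, $z=x'-x$ and $F=-\nabla b(x)$. Then*
$$-F\cdot z\le\frac{|F|}\mu\Big(\varepsilon+\frac\kappa2|z|^2\Big), \tag{8}$$
$$b(x')-b(x)+F\cdot z\ge-\frac{|F|}\mu\min\Big\{\frac\kappa2|z|^2,\ 2|z|\Big\}. \tag{9}$$

*Proof.* Write $F=\sum_k\lambda_k\nabla h_k(x)$ with $\lambda_k=-\beta'(h_k(x))\ge0$. Only indices with $h_k(x)<\varepsilon$ contribute, so (O2) gives $\sum_k\lambda_k\le|F|/\mu$. For these indices, (O1) gives
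$$0<h_k(x')\le\varepsilon+\nabla h_k(x)\cdot z+\tfrac\kappa2|z|^2 .$$
Multiplying by $\lambda_k$ and summing proves (8).

By convexity of $\beta$, we have $b(x')-b(x)\ge-\sum_k\lambda_k\big(h_k(x')-h_k(x)\big)$. By (O1) and the Lipschitz bound,
$$h_k(x')-h_k(x)\le\nabla h_k(x)\cdot z+\min\{\tfrac\kappa2|z|^2,\,2|z|\}.$$
Together these give (9). ∎

### A.2 The Contact-Force Bound

Fix $y\in\mathcal Y$ and a residual $R$. Let $F_j=-\nabla b(p_j)$, and define the total external force on the subtree of $j$ by
$$T_j=F_j-w_j\nabla g(p_j)+\sum_{c^-=j}T_c .$$
Changing $y_j$ translates this subtree, so $\nabla_{y_j}\Psi=w_j(y_j-u_j)-T_j$. Thus
$$S_j:=(w_j+\tau_j)\,y_j=T_j+w_ju_j+R_j. \tag{10}$$

**Lemma 3.** *There are numbers $\rho_j\ge0$ with $\|\rho\|_*\le\|R\|_*$ such that*
$$\max\{|F_j|,|T_j|\}\le\frac{10}{s}\,(w_j\ell+\rho_j).$$

*Proof.* Put $\theta=3s/5$ and $\alpha=(1-\theta^2)^{-1/2}\le5/4$. Since $\theta^2\le s$,
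$$\alpha\sqrt\gamma\le\sqrt{1-s}\le1-s/2 .$$

Apply (8) with $x=p_j$ and $x'=p_{j^-}$. By (6) and $\ell\le2\ell_j$,
$$F_j\cdot y_j\le|F_j|\Big(\frac{s\ell}4+\frac{s^3\ell}{80}\Big)\le\theta\,\ell_j|F_j|. \tag{11}$$

Set $f_j=w_j\ell+|R_j|$ and $E_j=f_j+\sum_{c^-=j}|T_c|$. By (10) and (4),
$$|S_j-F_j|\le E_j .$$
We claim that $|S_j|\le\alpha E_j$. If $\tau_j=0$, then $|S_j|\le w_j\ell\le E_j$. If $\tau_j>0$, then $|y_j|=\ell_j$, so (11) gives $F_j\cdot S_j\le\theta|F_j||S_j|$. Therefore
$$E_j^2\ge|S_j|^2-2\theta|S_j||F_j|+|F_j|^2\ge(1-\theta^2)|S_j|^2,$$
which proves the claim.

It follows that $|F_j|\le(1+\alpha)E_j$ and, by (10), that $|T_j|\le\alpha E_j+f_j\le(1+\alpha)E_j$. Substituting $|T_c|\le\alpha E_c+f_c$ into the definition of $E_j$ gives the entrywise inequality
$$E\le(I+A)f+\alpha AE .$$
Since $A$ is nonnegative and nilpotent, iteration yields $E\le Pf$, where
$$P=\sum_{i\ge0}(\alpha A)^i(I+A).$$

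Now $\alpha\gamma\le\alpha\sqrt\gamma\le1-s/2$. Hence $Pw\le(4/s)w$, and by Lemma 1, $\|Pa\|_*\le(4/s)\|a\|_*$. Define $\rho=(s/4)\,P\big((|R_j|)_j\big)$. Then $\|\rho\|_*\le\|R\|_*$ and $E_j\le(4/s)(w_j\ell+\rho_j)$. The lemma follows because $4(1+\alpha)\le10$. ∎

### A.3 The Landscape in Shape Space

Let $y'\in\mathcal Y$, and put $\Delta=y'-y$ and $z_j=p_j'-p_j$. Expanding the quadratic term in (5), and using (4) and (9), we obtain
$$\Psi(y')-\Psi(y)-\nabla\Psi(y)\cdot\Delta\ \ge\ \tfrac12\|\Delta\|^2-\frac{s^2}8\|z\|^2-\sum_j\frac{|F_j|}\mu\min\Big\{\frac\kappa2|z_j|^2,\,2|z_j|\Big\}.$$

Bound $|F_j|$ by Lemma 3. Use the first entry of the minimum against $w_j\ell$ and the second against $\rho_j$. By Cauchy–Schwarz, Lemma 1 and (6), the last sum is at most
$$\frac{5\kappa\ell}{\mu s}\|z\|^2+\frac{20}{\mu s}\|\rho\|_*\|z\|\ \le\ \frac18\|\Delta\|^2+\frac{20}{\mu s^2}\|R\|_*\|\Delta\|.$$
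Lemma 1 also gives $\frac{s^2}8\|z\|^2\le\frac18\|\Delta\|^2$.

If $\tau_j>0$, then $|y_j'|\le|y_j|$, and so $y_j\cdot\Delta_j\le0$. Consequently
$$\nabla\Psi(y)\cdot\Delta\ge R\cdot\Delta\ge-\|R\|_*\|\Delta\| .$$
Adding these estimates proves (7).

**Part 1.** The set $\mathcal Y$ contains $0$ and the sublevel sets of $\Psi$ are compact, so a minimizer exists. It is stationary because $\mathcal Y$ is relatively open in a product of balls. Conversely, (7) with $R=0$ shows that any stationary shape is the strict global minimizer.

**Part 2.** Take $y'=y^\star$ in (7), and use $C\|R\|_*t-t^2/4\le C^2\|R\|_*^2$ for all real $t$.

**Part 3.** Let $y=y^\star(u)$ and $y'=y^\star(u')$. Apply (7) to each potential at its own minimizer, and add. The terms that do not involve the posture cancel, leaving
$$\tfrac12\|y'-y\|^2\le\sum_jw_j(u_j'-u_j)\cdot(y_j'-y_j)\le\|u'-u\|\,\|y'-y\| .$$

### A.4 The Landscape in Joint Space

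To prove Part 4, let $q$ be a critical point of $\Phi$ with positive-semidefinite Hessian. By Part 1, it suffices to show that $y(q)$ is stationary.

Fix a module $j$ with link lengths $a_i$ and directions $e_i$, so that $y_j=\sum_ia_ie_i$. Put $v=-\nabla_{y_j}\Psi$. If $v=0$, take $\tau_j=0$. Otherwise, criticality in each $e_i$ gives $e_i=\sigma_iv/|v|$ with $\sigma_i=\pm1$.

Suppose that some sign is negative, and relabel the links so that $\sigma_1=-1$. Choose a unit vector $\nu\perp v$, and rotate the links of this module along the curves $e_i\cos\omega_it+\nu\sin\omega_it$. The second derivative of $\Phi$ at $t=0$ is
$$\big(\nu^\top\nabla^2_{y_j}\Psi\,\nu\big)\Big(\sum_ia_i\omega_i\Big)^2+|v|\sum_i\sigma_ia_i\omega_i^2 .$$

Let $a'=\sum_{i>1}a_i$, so that $a'\ge a_1$. Take $\omega_1=1$ and $\omega_i=-(a_1-\lambda)/a'$ for $i>1$. Then $\sum_ia_i\omega_i=\lambda$, and
$$\sum_i\sigma_ia_i\omega_i^2\le-a_1+\frac{(a_1-\lambda)^2}{a_1}=-2\lambda+\frac{\lambda^2}{a_1}.$$
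For small $\lambda>0$ the second derivative is negative, a contradiction.

All signs are therefore positive and $y_j=\ell_jv/|v|$. Taking $\tau_j=|v|/\ell_j$ gives $R_j=0$. ∎

## B Proof of Theorem 2

We use two standard results.

- **Łojasiewicz inequality** [20, Theorem 3.1]. Near a critical point $\bar q$ of a $C^1$ subanalytic function, $|\Phi-\Phi(\bar q)|^a\le c\,|\nabla\Phi|$ for some $a\in[\frac12,1)$ and $c>0$.
- **Center-stable manifold theorem** [22, Theorem III.7]. Suppose that a fixed point of a $C^1$ local diffeomorphism has an eigenvalue of modulus greater than one. Then it has an open neighborhood $U$ such that the points whose forward orbits stay in $U$ lie in a $C^1$ disc of positive codimension.

The first applies to $\Phi$, which is a finite sum of $C^2$ semialgebraic functions composed with analytic maps.

**Safety.** By (D) and the blow-up of $\beta$, the sublevel sets of $V$ are compact subsets of $T\mathcal C_{\rm free}$. By (2) they are forward invariant. This gives global existence and a positive lower bound on every $h_k(p_j(t))$. By LaSalle's principle, the limit set of a trajectory consists of rest states with $\nabla\Phi=0$, all with the same value $\Phi_\infty$ of $\Phi$.

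**Convergence to one point.** Use the round metric on $\mathcal C$. The positive constants $c_i$ below may depend on the trajectory. By (1), the covariant acceleration equals $-G(q,0)^{-1}\nabla\Phi+O(|\dot q|)$. Put
$$H=V-\Phi_\infty+\nu\,\nabla\Phi\cdot\dot q .$$
For a sufficiently small constant $\nu>0$,
$$\dot H\le-c_1|\dot q|^2+\nu\big(-c_1|\nabla\Phi|^2+c_2|\nabla\Phi||\dot q|+c_2|\dot q|^2\big)\le-c_3\big(|\dot q|+|\nabla\Phi|\big)^2 .$$
Since $H\to0$, we have $H\ge0$. If $H$ vanishes at some time, the trajectory is at rest from then on.

Otherwise, cover the compact limit set by finitely many Łojasiewicz neighborhoods and take the largest exponent $a$. For large $t$ this gives $H^a\le c_4(|\dot q|+|\nabla\Phi|)$, and therefore
$$-\tfrac{d}{dt}H^{1-a}\ge c_5|\dot q| .$$
Thus $\int^\infty|\dot q|\,dt<\infty$, and the trajectory converges to a single rest state.

**Avoidance of saddles.** Let $Z$ be the set of equilibria $(\bar q,0)$ with $y(\bar q)\ne y^\star$. At such a point, the linearization of (1) is
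$$G_0\ddot\zeta+B_0\dot\zeta+\nabla^2\Phi(\bar q)\,\zeta=0,$$
where $G_0$ and $B_0$ are symmetric and positive definite. The smallest eigenvalue of $\lambda^2G_0+\lambda B_0+\nabla^2\Phi(\bar q)$ is negative at $\lambda=0$, by Part 4 of Theorem 1, and positive for large $\lambda$. The linearization therefore has a positive real eigenvalue.

The time-one map of (1) is a $C^1$ diffeomorphism onto its image. Apply the center-stable manifold theorem at each point of $Z$, and cover $Z$ by countably many of the resulting neighborhoods. A trajectory converging to a point of $Z$ eventually stays in one of them. Its initial state then lies in an iterated preimage of one of countably many discs of positive codimension. The union of these preimages has measure zero. ∎

## C Proof of Theorem 3

All constants in $O(\cdot)$ are absolute, and $\delta$ is chosen small relative to them. In particular $s\ge\frac12$, and (4) and (6) hold. By Theorem 2, it suffices to bound the probability that the minimizing shape has $|p_n|>10\ell$.

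For any posture with $|u_j|\le\ell/4$, equation (10) with $R=0$ shows that the minimizer $y_j$ is the Euclidean projection of
$$v_j=u_j-\nabla g(p_j)+\frac{F_j}{w_j}+\frac{T_{j+1}}{w_j} \tag{12}$$
onto the ball of radius $\ell$. Here $T_{n+1}=0$. Lemma 3 gives
$$|F_j|/w_j\le20\ell,\qquad |T_{j+1}|/w_j\le20\delta^2\ell. \tag{13}$$

**Capture.** We claim that $|p_{j-1}|\le10\ell$ implies $|p_j|\le10\ell$. Otherwise $10\ell<|p_j|\le11\ell$ and $y_j\cdot p_j>0$. In this shell $F_j=0$, so
$$v_j\cdot\frac{p_j}{|p_j|}\le\frac\ell4-\frac\ell2+20\delta^2\ell<0 .$$
This is impossible, because $y_j$ is a positive multiple of $v_j$.

**An adapted approximation.** The point $p_j$ depends on the entire posture. Let $\xi_j$ be the $j$th control point of the minimizer for the truncated posture $(u_1,\dots,u_j,0,\dots,0)$, and let $\xi_0=p_0$. Then $\xi_j\in\mathcal W$, and it is a continuous function of $u_1,\dots,u_j$ alone. By Part 3 of Theorem 1 and Lemma 1, for any continuation of the posture,
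$$|p_j-\xi_j|\le\frac{2}{s\sqrt{w_j}}\cdot\frac\ell4\Big(\sum_{i>j}w_i\Big)^{1/2}\le\delta\ell. \tag{14}$$

**A progress function.** For $x\in\mathcal W$, let $N(x)$ be the least number of steps needed to reach $\{|x|<9\ell\}$, where each step joins two points of $\mathcal W$ at distance less than $\ell/20$. Connectedness makes $N$ finite. Its sublevel sets are open, so it is measurable.

Cover the bounded set $\mathcal W$ by finitely many cells of diameter less than $\ell/20$. A shortest sequence of steps visits each cell at most twice. Hence $\bar N=\max N$ is finite. For $9\ell\le|x|\le25\ell$, radial steps are optimal, and
$$N(x)=\big\lfloor20(|x|-9\ell)/\ell\big\rfloor+1. \tag{15}$$

**One step of progress.** Fix $u_1,\dots,u_{j-1}$, put $x=\xi_{j-1}$, and suppose that $N(x)>0$. We exhibit a vector $U$ with $|U|\le\ell/10$ such that
$$|u_j-U|\le\delta\ell\quad\Longrightarrow\quad N(\xi_j)<N(x). \tag{16}$$
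We work with the minimizer for $(u_1,\dots,u_j,0,\dots,0)$. For it, $p_j=\xi_j$, and $|p_{j-1}-x|\le\delta\ell$ by (14).

*Case 1: $9\ell\le|x|\le22\ell$.* Take $U=-\frac\ell{10}\,x/|x|$. Since $7\ell\le|p_j|\le24\ell$, we have $F_j=0$. Then $|v_j|<\ell$, so $y_j=v_j$, and
$$p_j+\nabla g(p_j)=x+U+O(\delta\ell).$$
The vector $\nabla g(p_j)$ is a nonnegative multiple of $p_j$. Hence $|p_j|\le|x|-\ell/10+O(\delta\ell)\le|x|-\ell/20$, and (16) follows from (15).

*Case 2: $|x|>22\ell$.* Let $z\in\mathcal W$ be the point reached after two steps of a shortest sequence from $x$, and take $U=z-x$. Since $|p_j|>20\ell$, we have $\nabla g(p_j)=0$. Put $\bar y=z-p_{j-1}$ and $d=p_j-z=y_j-\bar y$. Then $|\bar y|\le\ell$, and (12) and (13) give
$$v_j=\bar y+F_j/w_j+O(\delta\ell).$$
The projection inequality $(v_j-y_j)\cdot(\bar y-y_j)\le0$ becomes
$$|d|^2\le F_j\cdot d/w_j+O(\delta\ell)\,|d| .$$
Applying (8) to the points $p_j$ and $z$, and using (13), we get
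$$F_j\cdot d/w_j\le\frac{20\ell}{\mu}\Big(\varepsilon+\frac\kappa2|d|^2\Big)\le20\delta^2\ell^2+10\delta|d|^2 .$$
Thus $|d|=O(\delta\ell)<\ell/20$, and $N(\xi_j)\le N(z)+1\le N(x)-1$. This proves (16).

**The probability bound.** The ball in (16) lies inside the ball of radius $\ell/4$. So, given $u_1,\dots,u_{j-1}$, a positive value of $N$ decreases with probability at least $(4\delta)^m$. In each block of $\bar N$ consecutive indices, $N$ therefore takes the value zero with conditional probability at least $(4\delta)^{m\bar N}$, unless it has already done so. There are $\lfloor n/\bar N\rfloor$ disjoint blocks.

If $N(\xi_j)=0$ for some $j$, then (14) gives $|p_j|\le10\ell$ for the full posture. The capture property then gives $|p_n|\le10\ell$. ∎

## D Proof of Theorem 4

Let $\sigma_k=\sum_{j\le k}1/w_j$. We first find an index $k$ with
$$w_k\sigma_k\ge\Lambda. \tag{17}$$
For equal weights and $n\ge\Lambda$, take $k=n$. In the other case, suppose that (17) fails for all $k$. Then $\sigma_k-\sigma_{k-1}>\sigma_k/\Lambda$, so $\sigma_k\ge e^{1/\Lambda}\sigma_{k-1}$. This gives
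$$\frac1{w_n}>\frac{\sigma_n}\Lambda\ge\frac{e^{(n-1)/\Lambda}}{\Lambda w_1},$$
contrary to the hypothesis.

**The scene.** Let $v=\frac\ell2(1,-1)$, and choose coordinates with $p_0=-kv$. Set $u_j=v$ for $j\le k$ and $u_j=0$ for $j>k$. The target control points lie on the line $x_1+x_2=0$, and the target of $p_k$ is the origin.

Place point obstacles at $c_\pm=(\pm r/2,\,3r)$. Both are farther than $r+\varepsilon$ from this line, so $\Psi(u)=0$. At any point of $\mathcal W$, the segment $c_-c_+$ subtends an angle less than $60^\circ$. This gives (O2) with $\mu=\sqrt3/2$.

**A hooked shape.** Let $z=(0,\,3.95r)$, and define
$$y_j=v+\frac{z}{w_j\sigma_k}\quad(j\le k),\qquad y_j=0\quad(j>k).$$
Then $p_j=z$ for $j\ge k$. By (17) and monotonicity of the weights, the correction to $v$ has length at most $\ell/8$. So for $j\le k$ we have $-y_j=(-\ell/2,\,t_j)$ with $t_j\in[3\ell/8,\ell/2]$, and in particular $|y_j|<\ell$.

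Each such vector has positive inner product with both $z-c_+$ and $z-c_-$. Every control point is therefore at distance at least $|z-c_\pm|>1.07r\ge r+\varepsilon$ from both obstacles. Hence $y\in\mathcal Y$, the barriers vanish, and
$$\Psi(y)=\frac{|z|^2}{2\sigma_k}<\frac{(4r)^2}{2\sigma_k}.$$

**The hook cannot be released.** For every free shape, Cauchy–Schwarz gives $|p_k|^2\le2\sigma_k\Psi$. By (2), a trajectory that starts with $V<(4r)^2/(2\sigma_k)$ keeps $|p_k|<4r$ for all time.

Consider the region
$$Q=\{x:\ x_2\ge3r,\ |x_1|\le x_2/6\}.$$
It contains $z$ in its interior and does not contain the origin. Within the disc $|x|<4r$, its boundary consists of the segment $c_-c_+$ and two radial segments of length less than $r$ that start at $c_\pm$. All of these lie outside $\mathcal W$.

Consequently, every initial state sufficiently near a rest state with the hooked shape keeps $p_k$ in $Q$ for all time. None of these states converges to the target. ∎
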